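# OPTIMAL WEIGHTS IN THE GENERAL PROXIMAL-POINT ALGORITHM FOR INFINITELY MANY MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

We determine how fast the general proximal-point algorithm can be made by the choice of its weights. Every countable family of maximal monotone operators in $\mathbb R^d$, $d\ge2$, with a common zero admits fixed weights for which, with suitable viscosity parameters of order $1/n$, the supremum of all resolvent residuals is $O(n^{-\kappa})$ up to a logarithmic factor, where $\kappa=\min\{1/2,\,2/(d+1)\}$. No error bound is assumed. No larger exponent is attainable for all families, even with variable parameters prescribed independently of the anchor. For $d\ge4$, a series criterion identifies exactly the monotone correction factors attainable with fixed weights and these viscosity parameters.

## 1. Introduction

Let $A_1,A_2,\dots$ be maximal monotone operators in a real Hilbert space $H$, let $J_r^{A_i}=(I+rA_i)^{-1}$ be their resolvents, and suppose that
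$$Z=\bigcap_{i=1}^\infty A_i^{-1}(0)\ne\varnothing .$$
For one operator, Rockafellar [1] proved the weak convergence of the proximal-point algorithm. Güler [2] showed that strong convergence can fail, and Xu [3] obtained it by adding an anchor. For an infinite family, Eslamian and Vahidi [4] combined an average of the resolvents with the viscosity method of Marino and Xu [5]:
$$y_n=\alpha_{n,0}x_n+\sum_{i=1}^\infty\alpha_{n,i}J_{r_n}^{A_i}x_n,\qquad x_{n+1}=\beta_n\gamma f(x_n)+(I-\beta_nB)y_n. \tag{1.1}$$
Here the weights $\alpha_{n,i}$ are nonnegative with $\sum_{i\ge0}\alpha_{n,i}=1$, $\beta_n\in(0,1)$, and $f$ is a contraction with constant $b$. The operator $B$ is bounded and linear with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, where $\gamma>0$ and $\gamma b<\bar\gamma$. By [4, Theorem 3.2], $x_n$ converges strongly to the unique $z\in Z$ such that
$$\langle (B-\gamma f)z,\,x-z\rangle\ge0\quad\forall x\in Z, \tag{1.2}$$
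provided that $\beta_n\to0$, $\sum\beta_n=\infty$, $\liminf r_n>0$, and the weights are positive with $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for each $i$. We speak of the *anchored case* when $f\equiv u$, $B=I$, $\gamma=1$, and $x_0=u$.

This theorem does not distinguish between one sequence of fixed positive weights and another. But the weights are summable, so almost all the operators enter (1.1) very weakly. Fix $r>0$ and put
$$\operatorname{res}(x)=\sup_{i\ge1}\|x-J_r^{A_i}x\| .$$
For normal cones of convex sets, this is the largest distance from $x$ to one of the sets. We ask: *how fast can $\operatorname{res}(x_n)$ tend to zero if the weights are chosen as well as possible?*

For a single nonexpansive mapping, Sabach and Shtern [6] and Lieder [7] obtained the residual rate $O(1/n)$. Applied to the average of $m$ resolvents with equal weights, it gives $\operatorname{res}(x_n)=O(\sqrt{m/n})$, which says nothing for $m=\infty$. Barros, Guigues, Behling, and Santos [8] proved rates for Halpern iterations with finitely many convex sets under a Hölder error bound. For infinitely many sets, linear rates of projection methods are known under linear regularity; see Necoara, Richtárik, and Patrascu [9] and, for subspaces, Reich and Zalas [10]. The closest work is that of Sulaver [11] on viscosity iterations for countably many mappings. It derives rates from an assumed weighted Hölder error bound and finds sharp rates for coordinate projections with prescribed weight profiles.

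In the present paper, we show that in $\mathbb R^d$, $d\ge 2$, the weights can always be chosen so that an error bound for $\operatorname{res}$ holds, and we find the best exponent of the resulting rate:
$$\kappa=\min\Big\{\frac12,\ \frac2{d+1}\Big\}.$$
Theorem 3.1 attains this exponent, up to a logarithmic factor, for every family with a common zero, using fixed weights and $\beta_n=c/(n+n_0)$ with $c$ large enough. Theorem 3.2 shows that, for $d\ge4$ and these $\beta_n$, the extra factor is exactly the one that fixed weights require. Theorem 3.3 shows that variable parameters, prescribed independently of the anchor, cannot raise the exponent. Thus, in dimensions two and three, infinitely many operators have the same optimal exponent as two operators, whereas in higher dimensions the exponent decreases to zero.

The weights are obtained from a fixed-point theorem and are not explicit. For $d=2,3$ we do not determine the optimal logarithmic factor. Our rate for $\|x_n-z\|$ itself requires an additional assumption (Corollary 3.2).

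Several ideas are borrowed. The exponent is suggested by Dudley's theorem [12] that $O(\delta^{-(d-1)/2})$ half-spaces approximate a convex body within $\delta$. Lemma 2.1 supplies a substitute for arbitrary monotone operators. It uses dyadic chaining and the averaging identity behind the transportation formula of Burachik, Sagastizábal, and Svaiter [13], and its reduction to one sphere is modelled on Gehring's oscillation lemma [14]. The weights form an equilibrium in the sense of Nash [15], much as in the theory of optimal designs of Kiefer and Wolfowitz [16].

## 2. Preliminaries

From now on, $H=\mathbb R^d$ with $d\ge2$. A mapping $G\colon H\to H$ is *firmly nonexpansive* if
$$\langle Gx-Gy,\,x-y\rangle\ge\|Gx-Gy\|^2\quad\forall x,y\in H .$$
Resolvents of maximal monotone operators are everywhere defined and firmly nonexpansive, and so are their complements $I-J_r^A$. A continuous monotone mapping of $H$ into itself is maximal monotone. For these facts, see [17].

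By *weights* we mean a sequence $\alpha=(\alpha_i)_{i\ge0}$ of positive numbers with sum $1$. Given firmly nonexpansive mappings $G_i$ with a common zero, we write
$$F_\alpha=\sum_{i\ge1}\alpha_iG_i .$$
This mapping is again firmly nonexpansive. If $G_i=I-J_r^{A_i}$, $\alpha_{n,i}=\alpha_i$, and $r_n=r$, then $y_n=x_n-F_\alpha x_n$ in (1.1).

For $t>0$, define
$$\omega(t)=\begin{cases}t^{1/2},& d=2,\\ t^{1/2}(2+|\ln t|),& d=3,\\ t^{2/(d+1)},& d\ge4.\end{cases}$$
The function $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Hence $\omega(Kt)\le K\omega(t)$ for $K\ge1$. The symbol $C_d$ denotes constants that depend only on $d$.

Let $\Gamma=\{w:\|w\|=2\}$. For $j\ge0$, fix a maximal subset $N_j\subset\Gamma$ whose points are at mutual distances at least $2^{-j}$. Every point of $\Gamma$ is then at distance less than $2^{-j}$ from $N_j$. Put $N_{-1}=\{0\}$ and
$$\Pi_j=\big\{(u,v):\ u\in N_j,\ v\in N_j\cup N_{j-1},\ \|u-v\|\le2^{2-j}\big\},\qquad j\ge0 .$$
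Comparison of volumes gives $|\Pi_j|\le C_d2^{j(d-1)}$.

The first lemma bounds a composition of two firmly nonexpansive mappings on the unit ball by finitely many values on $\Gamma$. Its essential feature is that the error is the *square* of the mesh.

**Lemma 2.1.** *Let $G$ and $S$ be firmly nonexpansive with $G0=S0=0$. Put $V=G\circ S$ and*
$$Q(u,v)=\langle Vu-Vv,\,Su-Sv\rangle,\qquad E_j=\sum_{(u,v)\in\Pi_j}Q(u,v).$$
*Then, for every integer $m\ge0$,*
$$\max_{\|u\|\le1}\|Vu\|\le2\sum_{j=0}^m\sqrt{E_j}+4^{-m}.$$

**Proof.** Write $L=\sum_{j=0}^m\sqrt{E_j}$ and $\rho=2^{-m}$. Since $G$ is firmly nonexpansive,
$$Q(u,v)\ge\|Vu-Vv\|^2 . \tag{2.1}$$
For each $u\in N_j$ there is $v\in N_{j-1}$ with $(u,v)\in\Pi_j$. Following such pairs down to $0$, we get $\|Vu\|\le L$ for all $u\in N_m$.

For $w\in\Gamma$ and $u\in N_m$, set
$$p_u(w)=\frac{(\rho-\|w-u\|)_+}{\sum_{v\in N_m}(\rho-\|w-v\|)_+},\qquad \bar V(w)=\sum_up_u(w)Vu,\qquad \bar S(w)=\sum_up_u(w)Su .$$
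These functions are continuous, and $\|\bar V(w)\|\le L$. If $p_u(w)p_v(w)>0$, then $(u,v)\in\Pi_m$. Therefore
$$\sum_up_u(w)\langle Vu-\bar V(w),\,Su-\bar S(w)\rangle=\frac12\sum_{u,v}p_u(w)p_v(w)Q(u,v)\le L^2. \tag{2.2}$$

Fix $u_0$ with $\|u_0\|\le1$. We may assume that $\|Vu_0\|>L$. Then $g(w)=Vu_0-\bar V(w)$ satisfies $\langle g(w),Vu_0\rangle>0$ on $\Gamma$. For a unit vector $e$, let $w(e)$ be the point where the ray from $u_0$ in the direction $e$ meets $\Gamma$. The continuous mapping
$$e\mapsto g(w(e))/\|g(w(e))\|$$
sends the closed hemisphere $\{e:\|e\|=1,\ \langle e,Vu_0\rangle\ge0\}$ into itself. By Brouwer's theorem, there is $w\in\Gamma$ such that, with $g=g(w)$,
$$w-u_0=s\,g/\|g\|,\qquad s\ge1. \tag{2.3}$$

Average (2.1), with $v=u_0$, using the coefficients $p_u(w)$. By (2.2) and the convexity of the squared norm,
$$\|g\|^2\le L^2-\langle g,\,\bar S(w)-Su_0\rangle . \tag{2.4}$$
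If $p_u(w)>0$, then $\|w-u\|<\rho$, and the firm nonexpansiveness of $S$ gives
$$\langle w-u_0,\,Su-Su_0\rangle\ge\|Su-Su_0\|^2-\rho\|Su-Su_0\|\ge-\rho^2/4 .$$
Averaging this inequality and using (2.3), we obtain $\langle g,\bar S(w)-Su_0\rangle\ge-\|g\|\rho^2/4$. Now (2.4) yields $\|g\|\le L+\rho^2/4$, so that $\|Vu_0\|\le2L+\rho^2/4$.

Lemma 2.1 is proved.

**Lemma 2.2.** *Let $G_i$ be firmly nonexpansive with $G_i0=0$, let $\alpha$ be any weights, and let $\varepsilon>0$ and $0<a\le1$. Put*
$$S=(I+\varepsilon^{-1}F_\alpha)^{-1},\qquad M_i=\max_{\|u\|\le1}\|G_iSu\| .$$
*Then the indices $i\ge1$ with $M_i>C_d\,\omega(\varepsilon/a)$ have total weight less than $a$.*

**Proof.** Put $t=\varepsilon/a$. The mapping $S$ is firmly nonexpansive and $S0=0$. In particular, $M_i\le1$, so we may assume that $t<1$. Choose $m$ with $2^{-m}\le t^{1/(d+1)}<2^{1-m}$. Let $Q_i$, $E_{j,i}$, and $L_i=\sum_{j=0}^m\sqrt{E_{j,i}}$ be the quantities of Lemma 2.1 for $G=G_i$.

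Since $F_\alpha Su=\varepsilon(u-Su)$, we have
$$\sum_{i\ge1}\alpha_iQ_i(u,v)=\varepsilon\big\langle (u-v)-(Su-Sv),\,Su-Sv\big\rangle\le\frac\varepsilon4\|u-v\|^2 .$$
Summing over $\Pi_j$, we get $\sum_i\alpha_iE_{j,i}\le C_d\,\varepsilon\,2^{j(d-3)}$. By Minkowski's inequality,
$$\Big(\frac1a\sum_{i\ge1}\alpha_iL_i^2\Big)^{1/2}\le C_d\sqrt t\,\sum_{j=0}^m2^{j(d-3)/2}.$$
The last sum is bounded for $d=2$, equals $m+1$ for $d=3$, and is at most $C_d\,t^{-(d-3)/(2d+2)}$ for $d\ge4$. In each case, the right-hand side is at most $C'\omega(t)$, with $C'$ depending only on $d$.

By Chebyshev's inequality, the indices with $L_i>2C'\omega(t)$ have total weight at most $a/4$. For every other index, Lemma 2.1 gives
$$M_i\le4C'\omega(t)+t^{2/(d+1)}\le(4C'+1)\,\omega(t).$$

Lemma 2.2 is proved.

Lemma 2.2 holds for arbitrary weights, but it leaves out some indices. We now choose the weights so that none is left out, at countably many scales at once.

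**Lemma 2.3.** *Let $G_i$ be firmly nonexpansive with $G_i0=0$. Let $(R_k,\varepsilon_k,a_k)$ be at most countably many triples of positive numbers with $\sum_ka_k\le1/2$. Then there are weights $\alpha$ such that, for every $k$,*
$$\|x\|\le R_k,\quad\|F_\alpha x\|\le\varepsilon_kR_k\quad\Longrightarrow\quad\sup_i\|G_ix\|\le C_dR_k\,\omega(\varepsilon_k/a_k).$$

**Proof.** The mappings $G_i^ku=G_i(2R_ku)/(2R_k)$ are firmly nonexpansive and vanish at $0$. By the Arzelà–Ascoli theorem, there is a finite set $I_k\subset\mathbb N$ such that each $G_i^k$ is within $\omega(\varepsilon_k/a_k)$, uniformly on the unit ball, of some $G_j^k$ with $j\in I_k$.

Let $\Delta_k$ be the simplex of probability vectors on $I_k$, and let $X=\prod_k\Delta_k$ carry the product topology. For $\mu\in X$, define weights $\alpha=\alpha(\mu)$ by
$$\alpha_0=\frac34-\sum_ka_k,\qquad\alpha_i=2^{-i-2}+\sum_ka_k\mu_k(i),\quad i\ge1,$$
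where $\mu_k(i)=0$ for $i\notin I_k$. The mapping $\mu\mapsto\alpha(\mu)$ is continuous into $\ell^1$. Put
$$F_\alpha^k=\sum_{i\ge1}\alpha_iG_i^k,\qquad S_\alpha^k=(I+\varepsilon_k^{-1}F^k_\alpha)^{-1},\qquad M_{k,i}(\mu)=\max_{\|u\|\le1}\|G_i^kS_{\alpha(\mu)}^ku\| .$$
If $\|u\|\le1$ and $x=S^k_{\alpha'}u$, then $\|x\|\le1$ and $x=S_\alpha^k\big(u+\varepsilon_k^{-1}(F^k_\alpha x-F^k_{\alpha'}x)\big)$. Hence
$$\|S_\alpha^ku-S_{\alpha'}^ku\|\le\varepsilon_k^{-1}\|\alpha-\alpha'\|_{\ell^1},$$
and every $M_{k,i}$ is continuous on $X$.

Write $M_k=(M_{k,i})_{i\in I_k}$, and let $P_{\Delta_k}$ be the Euclidean projection onto $\Delta_k$. By the Schauder–Tychonoff theorem, the mapping
$$\mu\mapsto\big(P_{\Delta_k}(\mu_k+M_k(\mu))\big)_k$$
of the compact convex set $X$ has a fixed point $\mu$. At this point, $\langle M_k(\mu),\nu-\mu_k\rangle\le0$ for all $\nu\in\Delta_k$. Thus $\mu_k$ is supported on the indices that maximize $M_{k,i}(\mu)$ over $I_k$. These indices have total weight at least $a_k$ under $\alpha=\alpha(\mu)$, so Lemma 2.2 implies that
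$$\max_{i\in I_k}M_{k,i}(\mu)\le C_d\,\omega(\varepsilon_k/a_k).$$
Since $S^k_\alpha$ maps the unit ball into itself, the choice of $I_k$ extends this bound to all $i$, with $C_d+1$ in place of $C_d$.

Finally, let $\|x\|\le R_k$ and $\|F_\alpha x\|\le\varepsilon_kR_k$. The point $u=(x+\varepsilon_k^{-1}F_\alpha x)/(2R_k)$ lies in the unit ball, and $S_\alpha^ku=x/(2R_k)$. Therefore $\|G_ix\|\le2R_kM_{k,i}(\mu)$ for every $i$.

Lemma 2.3 is proved.

With a single triple, Lemma 2.3 is a quantitative form, for firmly nonexpansive mappings in $\mathbb R^d$, of Bruck's lemma [18] on the fixed points of an infinite convex combination. Its modulus depends neither on the mappings nor on their number.

The last lemma is standard (cf. [6, 8]). We include the short proof.

**Lemma 2.4.** *Consider (1.1) with fixed weights $\alpha$, with $r_n=r$, and with*
$$\beta_n=\frac{c}{n+n_0},\qquad c(\bar\gamma-\gamma b)>1,\quad n_0>c. \tag{2.5}$$
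*Put $G_i=I-J_r^{A_i}$, and let $z$ solve (1.2). Then:*

*(i) $\{x_n\}$ is bounded and $\|F_\alpha x_n\|=O(1/n)$;*

*(ii) if $\operatorname{dist}(x_n,Z)=O(\delta_n)$, where $\delta_n>0$ and $n\delta_n$ is nondecreasing, then $\|x_n-z\|^2=O(\delta_n)$.*

**Proof.** We use the following observation. If $s_n\ge0$, $\nu>1$, $n\delta_n$ is positive and nondecreasing, and
$$s_{n+1}\le(1-\nu/n)s_n+C\delta_{n+1}/n\quad\text{for large }n, \tag{2.6}$$
then $s_n=O(\delta_n)$. Indeed, $\delta_n\le(1+1/n)\delta_{n+1}$, so for large $n$ the bound $s_n\le K\delta_n$ passes from $n$ to $n+1$ whenever $K\ge C/(\nu-1)$.

Choose $\tau$ and $\nu$ with $1<\nu<c\tau<c(\bar\gamma-\gamma b)$, and put $T=I-F_\alpha$. This mapping is nonexpansive. Since $\|I-\beta B\|^2\le1-2\beta\bar\gamma+\beta^2\|B\|^2$, the mapping
$$U_n=\beta_n\gamma f+(I-\beta_nB)T$$
is $(1-\tau\beta_n)$-Lipschitz for large $n$. Also, $\tau\beta_n\ge\nu/n$ for large $n$. With $h=\gamma f(z)-Bz$, we have
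$$x_{n+1}-z=U_nx_n-U_nz+\beta_nh. \tag{2.7}$$
Hence $\{x_n\}$ is bounded. Next,
$$x_{n+1}-x_n=U_nx_n-U_nx_{n-1}+(\beta_n-\beta_{n-1})\big(\gamma f(x_{n-1})-BTx_{n-1}\big).$$
Thus (2.6) holds with $s_n=\|x_n-x_{n-1}\|$ and $\delta_n=1/n$. Since $\|x_{n+1}-Tx_n\|=O(\beta_n)$, assertion (i) follows.

By (1.2), $\langle h,x-z\rangle\le\|h\|\operatorname{dist}(x,Z)$ for all $x$. Together with (2.7) and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, this gives
$$\|x_{n+1}-z\|^2\le(1-\tau\beta_n)\|x_n-z\|^2+2\beta_n\|h\|\operatorname{dist}(x_{n+1},Z).$$
Another application of (2.6) proves (ii).

Lemma 2.4 is proved.

## 3. Main Results

**Theorem 3.1.** *Let $A_i$, $i\in\mathbb N$, be maximal monotone operators in $\mathbb R^d$, $d\ge2$, with $Z\ne\varnothing$, and let $r>0$. Let $\{\lambda_n\}$ be a positive nondecreasing sequence such that*
$$\sum_{n=1}^\infty\frac1{n\lambda_n}<\infty. \tag{3.1}$$
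*Then there are weights $\alpha$ with the following property. For all $x_0$, $f$, $B$, $\gamma$ as in (1.1) and all $\beta_n$ of the form (2.5), the sequence generated with $\alpha_{n,i}=\alpha_i$ and $r_n=r$ satisfies*
$$\sup_{i\ge1}\|x_n-J_r^{A_i}x_n\|=O\big(\omega(\lambda_n/n)\big).$$

For example, $\lambda_n=\ln^2(n+1)$ gives the rates $n^{-1/2}\ln n$ for $d=2$, $n^{-1/2}\ln^2n$ for $d=3$, and $(n^{-1}\ln^2n)^{2/(d+1)}$ for $d\ge4$.

**Proof.** Fix $z_0\in Z$, and let $G_ix=(I-J_r^{A_i})(z_0+x)$. By (3.1) and Cauchy's condensation test,
$$\Lambda=\sum_{k\ge0}1/\lambda_{2^k}<\infty .$$
Apply Lemma 2.3 to the triples
$$R_{k,l}=2^l,\qquad\varepsilon_{k,l}=2^{-k},\qquad a_{k,l}=\frac{2^{-l-1}}{\Lambda\lambda_{2^k}},\qquad k\ge0,\ l\ge1,$$
for which $\sum a_{k,l}=1/2$. The resulting weights depend only on the operators, on $r$, and on $\{\lambda_n\}$.

Let $\{x_n\}$ be generated as in the statement. By Lemma 2.4(i), there is $l$ such that
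$$\|x_n-z_0\|\le2^l,\qquad\|F_\alpha(x_n-z_0)\|\le2^l/n\qquad\forall n\ge1 .$$
For $2^k\le n<2^{k+1}$, Lemma 2.3 gives
$$\operatorname{res}(x_n)\le C_d2^l\,\omega\big(2^{l+1}\Lambda\lambda_{2^k}2^{-k}\big)\le C_d2^l\,\omega\big(2^{l+2}\Lambda\lambda_n/n\big)=O\big(\omega(\lambda_n/n)\big).$$

Theorem 3.1 is proved.

We turn to lower bounds. Let $\mathbb S$ be the unit sphere, $\sigma$ its surface measure, and $\Theta$ a countable dense subset of $\mathbb S$. We use two elementary facts. First, a cap $\{\xi\in\mathbb S:\|\xi-\theta\|\le s\}$ has measure at most $C_ds^{d-1}$. Second, for $\theta\in\mathbb S$,
$$\langle\theta,x\rangle>1,\quad\|x\|\le\min\{2,1+\delta\}\quad\Longrightarrow\quad\|x-\theta\|^2<\|x\|^2-1\le3\delta. \tag{3.2}$$
If $Z$ is the closed unit ball and the anchor is $u=2z$ with $z\in\mathbb S$, then $z$ solves (1.2). In the anchored case, induction then gives
$$\|y_n-z\|\le\|x_n-z\|\le1. \tag{3.3}$$

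**Theorem 3.2.** *Let $d\ge2$, $r>0$, and $\beta_n=c/(n+n_0)$ with $n_0>c>1$. There is a countable family of subdifferentials of convex functions on $\mathbb R^d$, with $Z$ the closed unit ball, having the following property. Suppose that fixed weights $\alpha$ and a positive nondecreasing sequence $\{\lambda_n\}$ satisfy*
$$\operatorname{res}(x_n)=O\big((\lambda_n/n)^{2/(d+1)}\big)$$
*in the anchored case, with $r_n=r$, for every anchor of norm $2$. Then (3.1) holds.*

**Proof.** For $j\ge0$ and $\theta\in\Theta$, take the subdifferential of the function $r^{-1}2^{-j}(\langle\theta,x\rangle-1-2^{-j})_+$. The complement of its resolvent is
$$G_{j,\theta}x=\min\big\{(\langle\theta,x\rangle-1-2^{-j})_+,\ 2^{-j}\big\}\,\theta .$$
The common zeros form the closed unit ball. If $t=\|x\|-1\in(0,1]$, choose $j$ with $t/4<2^{-j}\le t/2$. This shows that $\operatorname{dist}(x,Z)\le4\operatorname{res}(x)$ for $\|x\|\le2$.

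Put $\delta_n=(\lambda_n/n)^{2/(d+1)}$, so that $n\delta_n$ is nondecreasing. Regard $x_n$ as a continuous function of $z=u/2\in\mathbb S$. By the assumption and Lemma 2.4(ii), the closed sets
$$E_K=\big\{z\in\mathbb S:\ \|x_n\|\le1+K\delta_n,\ \ \|x_n-z\|^2\le K\delta_n\ \ \forall n\ge1\big\},\qquad K\in\mathbb N,$$
cover $\mathbb S$. Fix $K$ such that $E=E_K$ has positive measure. Below, $C$ denotes constants independent of $n$, $k$, and $l$.

Let $w_j$ be the total weight of the operators with first index $j$, and put
$$W(t)=\sum_{j:\,2^{-j}\le t}w_j2^{-j}.$$
If $z\in E$ and $G_{j,\theta}x_n\ne0$, then $2^{-j}\le K\delta_n$ and, by (3.2), $\|\theta-z\|\le3\sqrt{K\delta_n}$. Consequently,
$$\int_E\|F_\alpha x_n\|\,d\sigma(z)\le C\delta_n^{(d-1)/2}\,W(K\delta_n). \tag{3.4}$$

On the other hand,
$$F_\alpha x_n=\beta_n(2z-y_n)-(x_{n+1}-x_n),$$
and $x_n,y_n\to z$ by [4, Theorem 3.2]. Take the scalar product with $z$ and sum over $2^k\le n<2^{k+1}$. We find
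$$\liminf_{k\to\infty}\sum_{2^k\le n<2^{k+1}}\|F_\alpha x_n\|\ge c\ln2\qquad\forall z\in\mathbb S .$$
By Fatou's lemma and (3.4), for every large $k$ there is $n_k\in[2^k,2^{k+1})$ such that
$$2^{-k}\le C\delta_{n_k}^{(d-1)/2}\,W(K\delta_{n_k}).$$

For $l\in\mathbb Z$, let $Y_l$ be the set of these $k$ for which $2^{-l-1}<K\delta_{n_k}\le2^{-l}$. A sum of distinct powers $2^{-k}$ is at most twice its largest term. Hence
$$\sum_{k\in Y_l}2^{-k}\le C2^{-l(d-1)/2}\,W(2^{-l}).$$
For $k\in Y_l$, we also have $1/\lambda_{n_k}=n_k^{-1}\delta_{n_k}^{-(d+1)/2}\le C2^{-k}2^{l(d+1)/2}$. It follows that
$$\sum_k\frac1{\lambda_{n_k}}\le C\sum_{l\in\mathbb Z}2^lW(2^{-l})=C\sum_{j\ge0}w_j\sum_{l\le j}2^{l-j}\le2C .$$
Since $\lambda_{2^{k+1}}\ge\lambda_{n_k}$, the condensation test gives (3.1).

Theorem 3.2 is proved.

The next theorem allows the weights to change at every step and places no regularity condition on $\beta_n$.

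**Theorem 3.3.** *Let $d\ge2$ and $p>\kappa=\min\{1/2,\,2/(d+1)\}$. There are closed convex sets in $\mathbb R^d$ with nonempty intersection whose normal cones $A_i$ have the following property. For any prescribed $r_n>0$, any $\alpha_{n,i}\ge0$ with $\sum_{i\ge0}\alpha_{n,i}=1$, and any $\beta_n\in(0,1)$ with $\sum\beta_n=\infty$, there is an anchor for which, in the anchored case, $\operatorname{res}(x_n)$ is not $O(n^{-p})$.*

**Proof.** The resolvents are metric projections, so $r_n$ plays no role. We consider two cases.

*Case 1: $d\ge3$.* Here $\kappa=2/(d+1)$. Take the half-spaces $\{x:\langle\theta_i,x\rangle\le1\}$, where $\{\theta_i\}=\Theta$. Then $\operatorname{res}(x)=(\|x\|-1)_+$. Suppose that $\operatorname{res}(x_n)=O(n^{-p})$ for every anchor $u=2z$, $z\in\mathbb S$.

We first check that $\|x_n\|\ge1$ for all $n$. This is true for $n=0$. If it is true for $n$, then $\|x_n-y_n\|\le\|x_n\|-1$, so $\|y_n\|\ge1$. By (3.3), $\langle u,y_n\rangle\ge\|y_n\|^2\ge\|y_n\|$. Thus both $u$ and $y_n$ have scalar product at least $1$ with the unit vector $y_n/\|y_n\|$, and so does $x_{n+1}$.

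By Baire's theorem, there are a closed cap $U\subset\mathbb S$ of positive radius and a constant $K>0$ such that
$$\|x_n\|\le1+Kn^{-p}\qquad\forall z\in U,\ n\ge1 .$$
For $z\in U$, the identity $x_{n+1}-z=(1-\beta_n)(y_n-z)+\beta_nz$ gives
$$\|x_{n+1}-z\|^2\le(1-\beta_n)\|x_n-z\|^2+2\beta_nK(n+1)^{-p}.$$
Since $\sum\beta_n=\infty$, it follows that $x_n\to z$ uniformly on $U$. The continuous mappings $z\mapsto x_N/\|x_N\|$ therefore converge uniformly on $U$ to the identity. By Brouwer's theorem, their images contain a fixed smaller cap $U'$ for all large $N$.

Fix a large $N$, and put $\delta=KN^{-p}$ and $m=m(N)=\lfloor c_1\delta^{-(d-1)/2}\rfloor$. If the constant $c_1>0$ is small enough, independently of $N$, averaging over $U'$ provides a point $\xi\in U'$ with
$$\sum_{n=N}^{N+m-1}\ \sum_{i:\,\|\theta_i-\xi\|\le3\sqrt\delta}\alpha_{n,i}\le1. \tag{3.5}$$
Choose $z\in U$ with $x_N/\|x_N\|=\xi$. Then $\|x_N-\xi\|\le\delta$ and $\langle x_N,\xi\rangle\ge1$. For $k\ge N$ we have $\|y_k\|\le\|x_k\|\le1+\delta$. Since $\xi$ is close to $z$ for large $N$, this and (3.3) give
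$$\langle u-y_k,\xi\rangle\ge1/2,\qquad\|u-y_k\|\le2 .$$

We claim that, for $N\le n\le N+m$,
$$\sum_{k=N}^{n-1}\beta_k\le4\delta\qquad\text{and}\qquad\|x_n-\xi\|\le\sqrt\delta. \tag{3.6}$$
This is clear for $n=N$. Assume it up to an index $n<N+m$. By (3.2), every half-space violated by one of $x_N,\dots,x_n$ has $\|\theta_i-\xi\|\le3\sqrt\delta$. Each violation is at most $\delta$, so (3.5) yields $\sum_{k=N}^n\|x_k-y_k\|\le\delta$. Now use
$$x_{n+1}-x_N=\sum_{k=N}^n\beta_k(u-y_k)-\sum_{k=N}^n(x_k-y_k).$$
The scalar product with $\xi$ gives $\delta\ge\frac12\sum_{k=N}^n\beta_k-\delta$, which is the first bound for $n+1$. The same identity then gives $\|x_{n+1}-\xi\|\le10\delta\le\sqrt\delta$. This proves (3.6).

Thus, for every large $N$, the sum of $m(N)$ consecutive terms of $\{\beta_n\}$ starting at $N$ is at most $4KN^{-p}$. The function $m(N)$ is nondecreasing and has order $N^{p(d-1)/2}$. Covering a dyadic block by intervals of length $m(2^k)$, we obtain
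$$\sum_{2^k\le n<2^{k+1}}\beta_n\le C\big(2^{-kp}+2^{k(1-p(d+1)/2)}\big).$$
Since $p>2/(d+1)$, we get $\sum\beta_n<\infty$, a contradiction.

*Case 2: $d=2$.* Here $\kappa=1/2$. Choose an integer $q\ge2$ with $p(2-1/q)>1$, and put $\psi(s)=(s_+)^q$. Take the two sets
$$C_\pm=\{(s,t):\pm t\ge\psi(s)\},$$
each repeated infinitely often, and the anchor $u=(1,0)$. Both sets contain $0$, so the iterates $x_n=(s_n,t_n)$ and their projections remain in the unit disk. Suppose that $e_n=\operatorname{res}(x_n)=O(n^{-p})$.

The functions $\psi(s)\mp t$ are $(q+1)$-Lipschitz on the disk and nonpositive on $C_\pm$. Hence $\psi(s_n)\mp t_n\le(q+1)e_n$. Adding the two inequalities, we get $\psi(s_n)\le(q+1)e_n$. In particular, $s_n\le1/2$ for large $n$.

If $s'$ is the first coordinate of $P_{C_\pm}x_n$, then
$$x_n-P_{C_\pm}x_n=\mu\,(\psi'(s'),\mp1),\qquad0\le\mu\le e_n .$$
Therefore $s'\le s_n$ and $s_n-s'\le e_n\psi'(s_n)\le Ce_n^{2-1/q}$. For large $n$, this gives
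$$s_{n+1}\ge s_n+\beta_n/2-Ce_n^{2-1/q}.$$
Since $\sum e_n^{2-1/q}<\infty$ and $\sum\beta_n=\infty$, we obtain $s_n\to\infty$, a contradiction.

Theorem 3.3 is proved.

By taking cylinders over the sets of Case 1, with $d$ large, one sees that no positive exponent is attainable for all families in an infinite-dimensional Hilbert space.

Theorems 3.1 and 3.2 together give an exact criterion.

**Corollary 3.1.** *Let $d\ge4$, $r_n=r>0$, and $\beta_n=c/(n+n_0)$ with $n_0>c>1$. For a positive nondecreasing sequence $\{\lambda_n\}$, the following statements are equivalent:*

*(i) every countable family of maximal monotone operators in $\mathbb R^d$ with a common zero admits fixed weights such that, in the anchored case, $\operatorname{res}(x_n)=O\big((\lambda_n/n)^{2/(d+1)}\big)$ for every anchor;*

*(ii) $\sum_n1/(n\lambda_n)<\infty$.*

*In particular, for $s\ge0$, the rate $(n^{-1}\ln^sn)^{2/(d+1)}$ is attainable in this sense if and only if $s>1$.*

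Finally, an error bound that does not involve the weights turns Theorem 3.1 into a rate for the iterates themselves.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, suppose that, for some $\eta\in(0,1]$, an inequality $\operatorname{dist}(x,Z)\le C\operatorname{res}(x)^\eta$ holds on each bounded set. Then, for the weights of that theorem,*
$$\|x_n-z\|=O\big(\omega(\lambda_n/n)^{\eta/2}\big),$$
*where $z$ solves (1.2). This applies with $\eta=1$ to the normal cones of any countable family of closed convex sets whose intersection has an interior point.*

**Proof.** Put $\delta_n=\omega(\lambda_n/n)^\eta$. The monotonicity of $\lambda_n$, $\omega(t)$, and $\omega(t)/t$ shows that $n\delta_n$ is nondecreasing. The first assertion now follows from Theorem 3.1 and Lemma 2.4(ii).

For the second, let the closed ball with center $v$ and radius $\rho$ lie in $Z$, and put $\delta=\operatorname{res}(x)$. For each set of the family, write $x=x'+\delta e$, with $x'$ in that set and $\|e\|\le1$. The point
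$$\frac{\rho x+\delta v}{\rho+\delta}=\frac{\rho x'+\delta(v+\rho e)}{\rho+\delta}$$
belongs to the set by convexity. It therefore belongs to $Z$, and $\operatorname{dist}(x,Z)\le\delta\|x-v\|/\rho$.

Corollary 3.2 is proved.
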